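# The Degenerate Critical Points of a Gaussian Mixture Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which singularities occur at critical points of a $k$-component Gaussian mixture density in $\mathbb R^d$, and how large $d$ and $k$ must be. Every critical point has finite Milnor number $\mu$ and at most $\min(d,k-1)$ nonnegative Hessian eigenvalues. Conversely, for $2\le m\le\min(d,k-1)$, every singularity with at most $m$ such eigenvalues occurs as soon as
$$kd^2\ge C_m\mu,$$
and it occurs with a common covariance as soon as
$$k\min(d,k)\ge C_m\mu .$$
Both conditions are optimal in the worst case, up to the constant. For three components, every admissible singularity first occurs in a dimension between $\sqrt\mu/20$ and $15\sqrt{\mu+1}$. Thus the flattest mode of three Gaussians has order $\Theta(d^2)$, against exactly $2d+2$ for two. For fixed $k$, the largest Milnor number is $\Theta_k(d^{k-1})$. The Hessian at a homoscedastic mode has corank at most $\lfloor\sqrt{2k-3}\rfloor$, and Kerdock codes attain this for infinitely many $k$.

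**Keywords:** Gaussian mixture; degenerate mode; Milnor number; Gaussian quadrature; Pfaffian multiplicity.

## 1 Introduction

Gaussian mixtures are the basic tool of model-based clustering (McLachlan and Peel, 2000), and they include all Gaussian kernel density estimates. Modal clustering works with the local maxima of such a density, and their shape matters as well as their number. For example, the convergence rate of mean shift depends on how flat the limiting mode is (Yamasaki and Tanaka, 2024).

Most work on these maxima concerns counting. Ray and Lindsay (2005) placed all critical points on a ridgeline manifold of dimension at most $k-1$. Ray and Ren (2012) found the sharp bound of $d+1$ modes for two components. General bounds were given by Améndola et al. (2019) and improved by Nguyen (2026), who eliminated the spatial variable to obtain a bound $O_k(d^k)$. Both of these papers remove degenerate critical points by perturbation, and Nguyen noted that even a continuum of modes had not been excluded. Wang (2026) then proved that the critical set is finite in the homoscedastic case. Améndola and Rodriguez (2026) and Okuno (2026) proved this in general.

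Degenerate critical points are therefore isolated. We ask what they can look like: *which singularities occur, and how many components and dimensions does a given singularity require?*

We have not found this question in the literature. Kabata et al. (2025) classify the singularities of a related object, the plane map formed by two bivariate Gaussian densities. Classical Gauss–Hermite moment matching produces a mode on the line that is flat to order $2k$. The analogous question for polynomials in two variables was answered by Shustin (2004), who showed that degree $O(\sqrt\mu)$ suffices for a singularity of Milnor number $\mu$.

Call the number of nonnegative Hessian eigenvalues the *width* of a critical point. We prove the following.

1. For $k\ge2$, every critical point has width at most $\min(d,k-1)$ and
$$\mu\le 2^{\binom{k-1}{2}+1}\bigl((4k-2)d\bigr)^{k-1}.$$
The exponent of $d$ is sharp (Lemma 2.2, Theorem 3.1, Corollary 4.8).
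2. For $2\le m\le\min(d,k-1)$, every singularity of width at most $m$ occurs when $kd^2\ge C_m\mu$. It occurs homoscedastically when $k\min(d,k)\ge C_m\mu$ (Theorem 4.1). This is the main result.
3. The left-hand sides are the orders of the numbers of free parameters, and neither condition can be improved beyond its constant (Theorem 5.1). For $k=3$ the first condition is sharp for each individual singularity (Corollary 4.7).
4. For $k\ge3$ and $d\ge2$, a mode can be flat to order $\Omega(kd^2)$. With $k$ isotropic components and $d\ge k$, it can be flat to order $\Omega(k^2)$ (Corollary 4.13).
5. A general mode can have corank $k-1$, but a homoscedastic mode of corank $r\ge1$ requires $k\ge(r^2+3)/2$ (Theorem 3.4).

Section 2 fixes notation. Section 3 bounds degeneracy, Section 4 gives the constructions, Section 5 proves their optimality, and Section 6 states what remains open. Appendix A lists the external theorems used, and Appendix B contains deferred proofs.

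## 2 Notation and technical preliminaries

### 2.1 Elementary definitions

Normalization plays no role, so a *$(d,k)$-mixture* will mean a function
$$\Phi(x)=\sum_{i=1}^k e^{q_i(x)},\qquad q_i(x)=c_i+b_i\cdot x-\tfrac12x^\top A_ix,\qquad x\in\mathbb R^d,$$
with each $A_i$ positive definite. It is *homoscedastic* if the $A_i$ coincide. Components may repeat.

Germs are real analytic unless stated otherwise. Let $\mathcal O$ be the ring of germs at $0\in\mathbb R^m$ and $\mathfrak m$ its maximal ideal. If $0$ is a critical point of $f$, let $J(f)$ be the ideal generated by the partial derivatives of $f$. The *Milnor number* is $\mu=\dim\mathcal O/J(f)$, and the *corank* is the dimension of the kernel of $D^2f(0)$. The *flatness order* of a mode is the infimum of those $\omega$ for which $f(0)-f(u)\ge c\|u\|^\omega$ holds near $0$ with some $c>0$.

**Definition 2.1.** Two germs at critical points have the same *type* if they are related by a sequence of the following operations and their inverses:

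- an analytic change of coordinates;
- an increasing analytic diffeomorphism of the values;
- the passage from $f(u)$ to $f(u)-\|v\|^2$, where $v$ is a vector of new variables.

The type determines the Milnor number, the corank, the width, whether the point is a mode, and if so its flatness order. A type of width at most $m$ has a representative in exactly $m$ variables. Maximizing over variables in which the Hessian is negative definite preserves the type (Theorem A.1(a)).

A type that occurs for a $(d,k)$-mixture also occurs for all larger $d$ and $k$: multiply by $e^{-\|v\|^2/2}$ and split a component into copies. Both steps preserve homoscedasticity.

### 2.2 The reduced potential

For $w$ in the open probability simplex of $\mathbb R^k$, put
$$G(x,w)=\sum_iw_iq_i(x)+H(w),\qquad H(w)=-\sum_iw_i\log w_i .$$
For fixed $x$, the Gibbs variational formula gives $\max_wG=\log\Phi(x)$, attained at the posterior weights $\pi_i(x)=e^{q_i(x)}/\Phi(x)$. For fixed $w$, the maximum is attained at the Ray–Lindsay ridgeline point
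$$X(w)=\Bigl(\sum_iw_iA_i\Bigr)^{-1}\sum_iw_ib_i .$$
We call $V(w)=G(X(w),w)$ the *potential* of $\Phi$. In the coordinates $w_1,\dots,w_{k-1}$,
$$\frac{\partial V}{\partial w_i}=(q_i-q_k)(X(w))-\log\frac{w_i}{w_k}.\tag{2.1}$$

**Lemma 2.2.** *The map $X$ is a type-preserving bijection from the critical points of $V$ to those of $\Phi$. In particular, every critical point of $\Phi$ has width at most $\min(d,k-1)$.*

*Proof.* Both partial Hessians of $G$ are negative definite. Maximizing over $x$, or over $w$, identifies the critical points of $G$ and their types with those of $V$, or of $\log\Phi$. ∎

The width bound is essentially Corollary 2 of Ray and Lindsay (2005).

### 2.3 Gaussian quadrature

For a positive density on an interval with finite moments, the $n$-point Gauss rule has positive weights and distinct interior nodes. It integrates polynomials of degree at most $2n-1$ exactly, and it strictly underestimates the integral of $t^{2n}$.

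Let $(\xi_i,\gamma_i)$ be the $n^m$ nodes and weights of the product rule for the standard normal distribution on $\mathbb R^m$. Set $e_i(x)=\exp(\xi_i\cdot x-\|x\|^2/2)$. Exactness and the invertibility of Vandermonde matrices give
$$\sum_i\gamma_ie_i(x)=1+O(\|x\|^{2n}),\qquad\text{the }e_i\text{ span }\mathcal O/(x_1^n,\dots,x_m^n).\tag{2.2}$$

## 3 Upper bounds on degeneracy

### 3.1 The Milnor number

The finiteness step below is the argument of Wang (2026), Améndola and Rodriguez (2026) and Okuno (2026), applied to a complex arc. For the bound we modify the augmented system of Nguyen (2026, Section 3.3). That system would give $O_k(d^k)$. Ramifying its reciprocal variable saves a factor of order $d$.

**Theorem 3.1.** *For $k\ge2$, every critical point of a $(d,k)$-mixture satisfies*
$$\mu\le 2^{\binom{k-1}{2}+1}\bigl((4k-2)d\bigr)^{k-1}.$$

*Proof.* Use the coordinates $\rho_i=w_i/w_k$, $i<k$, and let $\rho_*$ be the critical point of $V$. By Cramer's rule $X=Y(\rho)/D(\rho)$, where $Y$ and $D$ are polynomial of degree at most $d$ and $D(\rho_*)>0$. By (2.1), the ideal $J(V)$ is generated by
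$$R_i(\rho)=\rho_i-\exp\bigl((q_i-q_k)(Y/D)\bigr),\qquad i<k.$$

Suppose that $\mu=\infty$. Then the $R_i$ vanish on a nonconstant holomorphic arc $\rho(t)$ with $\rho(0)=\rho_*$. The series $z_i=\log(\rho_i(t)/\rho_i(0))$ therefore lie in the field $\mathbb C(\rho(t))$. Renumber so that $z_1,\dots,z_s$ is a basis of their $\mathbb Q$-span, where $s\ge1$. Every $\rho_i(t)$, and hence every $z_i$, is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_s})$. This contradicts Theorem A.2, so $\mu<\infty$.

Now put $c=1/D(\rho_*)$, introduce a variable $z$, and define
$$\eta_i(\rho,z)=\exp\Bigl((q_i-q_k)\bigl((c+z^d)Y(\rho)\bigr)\Bigr),\qquad i<k .$$
The exponents have degree at most $4d$, so the $\eta_i$ form a Pfaff chain of length $k-1$ and degree at most $4d$. Consider the system
$$(c+z^d)D(\rho)-1=0,\qquad \rho_i-\eta_i(\rho,z)=0\quad(i<k),$$
whose degrees are at most $2d,1,\dots,1$.

At $(\rho_*,0)$, its ideal is generated by the $R_i$ and the Weierstrass polynomial $z^d+c-1/D(\rho)$. Its local algebra is thus free of rank $d$ over that of the $R_i$, and its multiplicity is $d\mu$. Theorem A.3 gives
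$$d\mu\le 2^{\binom{k-1}{2}}\cdot2d\cdot\bigl(2d+4d(k-1)\bigr)^{k-1}.\qquad∎$$

**Lemma 3.2.** *A mode with Milnor number $\mu<\infty$ has flatness order at most $\mu+1$.*

*Proof.* Since $\mathfrak m^\mu\subseteq J(f)$, we have $\|\nabla f(u)\|\ge c\|u\|^\mu$ near $0$. Follow the ascending gradient line from $u$ for arc length $\|u\|/2$. The value rises by at least $c(\|u\|/2)^{\mu+1}$ and remains at most $f(0)$. ∎

### 3.2 Two components

**Proposition 3.3.** *For $k=2$, the largest Milnor number is $2d+1$ and the largest flatness order is $2d+2$.*

*Proof.* Write $w=\frac12(1+y,1-y)$. Diagonalize $A_1$ and $A_2$ simultaneously, with $A_1+A_2=2I$. Up to an affine function of $y$,
$$V=H+\sum_{j=1}^d\frac{(\alpha_j+\beta_jy)^2}{2(1+t_jy)},\qquad |t_j|<1.$$
We have $-H''=(1-y^2)^{-1}=\int(1+ty)^{-3}\,d\sigma_0(t)$, where $d\sigma_0=(1-|t|)\,dt$ on $[-1,1]$. Hence
$$V''(y)=\int(1+ty)^{-3}\,d(\sigma-\sigma_0)(t),\qquad\sigma=\sum_j(\beta_j-\alpha_jt_j)^2\delta_{t_j}.$$

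Suppose that $V''$ and its first $2d$ derivatives vanish at $y_*$. Then the measure $(1+ty_*)^{-3}(\sigma-\sigma_0)$ annihilates all polynomials of degree at most $2d$ in $\tau(t)=t/(1+ty_*)$. This fails for $\prod_j(\tau-\tau(t_j))^2$. So $\mu\le2d+1$, and Lemma 3.2 bounds the flatness order.

For equality, take the $\alpha_j$ and the affine part to be zero, and let $\sigma$ be the $d$-point Gauss rule of $\sigma_0$. Then $V=V(0)-\kappa y^{2d+2}+\cdots$ with $\kappa>0$. ∎

### 3.3 A homoscedastic refinement

**Theorem 3.4.** *If a homoscedastic mixture with $k\ge2$ components has a mode of corank $r$, then*
$$r\le\lfloor\sqrt{2k-3}\rfloor .$$
*Equality is attained for $k=16^j/2$, for every $j\ge2$.*

*Proof.* Assume that $r\ge1$, that the covariance is the identity, and that the mode is $0$. Then $\Phi(x)=\Phi(0)e^{-\|x\|^2/2}\,\mathbb Ee^{x\cdot Y}$, where $Y$ equals the $i$th mean with probability $w_i=\pi_i(0)$.

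Let $K$ be the kernel of the Hessian. For a unit vector $v\in K$, the variable $S=v\cdot Y$ has mean $0$ and variance $1$, and
$$\log\frac{\Phi(tv)}{\Phi(0)}=\frac{\mathbb ES^3}{6}t^3+\frac{\mathbb ES^4-3}{24}t^4+O(t^5).$$
Since $0$ is a mode, $\mathbb ES^3=0$ and $\mathbb ES^4\le3$.

We now use the Christoffel bound on the mass of an atom (Akhiezer, 1965). Let $Z$ be the orthogonal projection of $Y$ onto $K$, with values $z_i$. Fix $i$, put $a=\|z_i\|$, and choose $v$ with $v\cdot z_i=a$. Set
$$p(s)=1+as+\tfrac12(a^2-1)(s^2-1),\qquad\text{so that}\qquad p(a)=\tfrac12(a^4+3).$$
The variables $1$, $S$ and $S^2-1$ are orthogonal, so
$$w_ip(a)^2\le\mathbb Ep(S)^2\le1+a^2+\tfrac12(a^2-1)^2=p(a).$$
Thus $w_i(\|z_i\|^4+3)\le2$. Summing over $i$ gives
$$2k-3\ge\mathbb E\|Z\|^4\ge(\mathbb E\|Z\|^2)^2=r^2.$$

For equality, take the vectors of Theorem A.5 whose first coordinate is $1$, and delete that coordinate. This leaves $k=16^j/2$ vectors in $\{\pm1\}^r$, with $r=4^j-1=\lfloor\sqrt{2k-3}\rfloor$, on which any four coordinates are independent and uniform. Use them as means, with equal weights and identity covariance. Then $\mathbb Ee^{x\cdot Y}=\prod_l\cosh x_l+O(\|x\|^5)$, so
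$$\log\Phi(x)=\log\Phi(0)-\tfrac1{12}\sum_lx_l^4+O(\|x\|^5).$$
The origin is a mode of corank $r$. ∎

## 4 Realizing a prescribed type

**Theorem 4.1.** *For every $m\ge2$ there is a constant $C_m$ with the following property. Let $d\ge m$ and $k\ge m+1$, and consider any type of width at most $m$ and Milnor number $\mu<\infty$.*

*(a) If $kd^2\ge C_m\mu$, the type occurs for a $(d,k)$-mixture.*

*(b) If $k\min(d,k)\ge C_m\mu$, the type occurs for a homoscedastic $(d,k)$-mixture.*

We first show that it suffices to control a Taylor polynomial of degree about $\mu^{1/m}$. We obtain this control with few components in Section 4.2 and with few dimensions in Section 4.3. Section 4.4 combines the constructions so that the controlled degrees multiply.

### 4.1 Complete families

Let $\mathcal P_N$ be the space of polynomials on $\mathbb R^m$ of degree at most $N$ with no constant term.

**Definition 4.2.** An analytic family $T(u;\theta)$ of germs on $\mathbb R^m$ is *$N$-complete* if the map sending $\theta$ to the Taylor polynomial of $T(u;\theta)-T(0;\theta)$ in $\mathcal P_N$ vanishes at some $\theta_0$ and is a submersion there. The family is *realized* in a class of mixtures if, for each $\theta$ near $\theta_0$ for which $u=0$ is critical, the type of that critical point occurs in the class.

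A type can depend on Taylor coefficients up to degree $\mu+1$. The next lemma chooses coordinates in which much lower degrees suffice to correct all of them. Estimates of this kind in two variables underlie Shustin (2004).

**Lemma 4.3.** *Let $I\subset\mathcal O$ be an ideal with $\dim\mathcal O/I<\binom{a+m}{m}$, where $a\ge1$. There is a diffeomorphism germ $\psi$ such that the polynomials of degree less than $2a$ span $\mathcal O/\psi^*I$.*

*Proof.* See Appendix B.1. ∎

**Proposition 4.4.** *Let $f\in\mathfrak m^2$ have Milnor number $\mu<\infty$. Put*
$$L=(m+1)\mu+\binom{m+1}{2},\qquad M=2\bigl\lfloor(m!\,L)^{1/m}\bigr\rfloor .$$
*If $T$ is $N$-complete with $N\ge M-1$, then $T(\cdot\,;\theta)$ has the type of $f$ at $0$ for some $\theta$ arbitrarily near $\theta_0$.*

*Proof.* Let $J=J(f)$ and $I=\mathfrak mJ^2$. The module $J/J^2$ has $m$ generators over $\mathcal O/J$, and $J^2$ has $\binom{m+1}2$ generators. So $\dim\mathcal O/I\le L$. For $a=M/2$ we have $\binom{a+m}m\ge(a+1)^m/m!>L$. By Lemma 4.3, after replacing $f$ with $f\circ\psi$, we may assume that $\mathcal P_N+I=\mathfrak m$. Choose a linear map $\Lambda:\mathfrak m\to\mathcal P_N$ that vanishes on $I$ and satisfies $\Lambda g\equiv g\pmod I$. It depends on only finitely many Taylor coefficients.

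By completeness, there is an analytic map $p\mapsto\theta(p)$, defined for small $p\in\mathcal P_N$, with $\theta(0)=\theta_0$ and
$$T(u;\theta(p))-T(0;\theta(p))\equiv p(u)\pmod{\mathfrak m^{N+1}}.$$
For $q\in\mathcal P_N$, take $p(u)=\varepsilon^{2N+1}q(u/\varepsilon^2)$. This is polynomial in $\varepsilon$ and vanishes at $\varepsilon=0$. Then
$$\varepsilon^{-2N-1}\bigl(T(\varepsilon^2u;\theta(p))-T(0;\theta(p))\bigr)=q(u)+\varepsilon R(u;\varepsilon,q),$$
where $R$ is analytic and lies in $\mathfrak m^{N+1}$. By the implicit function theorem, the equation $q+\varepsilon\Lambda R=\Lambda f$ has a solution $q$ near $\Lambda f$ for all small $\varepsilon>0$. For this solution, $q+\varepsilon R=f+h$ with $h\in I$.

Finally, $f+h$ has the type of $f$, by an argument of Tougeron (1968). Write $h=\nabla f^\top W(u)\nabla f$ with $W(0)=0$, and write
$$f(u+v)=f(u)+\nabla f(u)\cdot v+v^\top S(u,v)v.$$
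The implicit function theorem gives a matrix $Z(u)$ with $Z(0)=0$ and $Z+Z^\top S(u,Z\nabla f)Z=W$. Then $u\mapsto u+Z\nabla f$ is a diffeomorphism germ, and $f(u+Z\nabla f)=f+h$. ∎

### 4.2 A construction with few components

Call a set $\mathcal S$ of nonzero linear forms *$\nu$-spanning* if the products $s^ps'^{\,q}$, with $s,s'\in\mathcal S$ and $p+q\le\nu$, span all polynomials of degree at most $\nu$.

**Lemma 4.5.** *For $m\ge2$ and $\nu\ge1$, there is a $\nu$-spanning set of $O_m(\nu^{(m-2)/2})$ linear forms on $\mathbb R^m$.*

*Proof.* See Appendix B.2. ∎

A similar square-root saving from products appears in the determinantal representations of Boralevi et al. (2017).

Let $k=m+1$, and write $w_i=(1+y_i)/k$ with $\sum_iy_i=0$. Then
$$H=\log k-\frac1k\sum_i\varphi(y_i),\qquad\varphi(s)=(1+s)\log(1+s)-s .$$
We will cancel this entropy by the rational part of the potential. Taylor's formula gives
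$$B(s,s'):=\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)=\int_0^1\frac{(s'-s)^2}{1+(1-t)s+ts'}\,(1-t)\,dt .$$
Consider any decomposition
$$\frac1k\sum_i\varphi(y_i)=\sum_{l=1}^K\kappa_lB(s_l,s_l'),\qquad\kappa_l>0,\tag{4.1}$$
where $s_l,s'_l$ are linear forms in $y$ with $1+s_l>0$ and $1+s'_l\ge0$ on the closed simplex. The *basic* decomposition uses the $k$ pairs $(0,y_i)$.

Replace each integral by the $\nu$-point Gauss rule for $(1-t)\,dt$. The term of degree $j+2$ in $y$ of the fraction has degree at most $j$ in $t$. Therefore, with $d=K\nu$,
$$\frac1k\sum_i\varphi(y_i)=\frac12\sum_{j=1}^d\frac{\ell_j(y)^2}{1+\beta_j(y)}+O(\|y\|^{2\nu+2}),\tag{4.2}$$
where $\ell_j,\beta_j$ are linear forms and $1+\beta_j>0$ on the closed simplex.

For a linear form $c$ and a small symmetric matrix $E$, the expression
$$c(y)+\ell(y)\cdot x-\tfrac12x^\top\bigl(\operatorname{diag}(1+\beta(y))-E\bigr)x$$
is affine in $w$. It thus equals $\sum_iw_iq_i(x)$, where $q_i$ is its value at the $i$th vertex of the simplex, and each $q_i$ is strictly concave. We obtain a $(d,k)$-mixture with potential
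$$V(y;c,E)=H+c(y)+\tfrac12\ell(y)^\top\bigl(\operatorname{diag}(1+\beta(y))-E\bigr)^{-1}\ell(y).\tag{4.3}$$
By (4.2), $V(y;0,0)=\log k+O(\|y\|^{2\nu+2})$.

**Proposition 4.6.** *If the pairs $(0,s)$ in (4.1) include a $\nu$-spanning set of forms $s$, then the family (4.3) is $\nu$-complete. For $m\ge2$, this can be arranged with $d=O_m(\nu^{m/2})$.*

*Proof.* At $E=0$, the ridgeline has coordinates $X_j=\ell_j/(1+\beta_j)$. The block of coordinates coming from a pair $(s,s')$ consists of positive multiples of
$$\frac z{1+tz},\qquad z=\frac{s'-s}{1+s},$$
where $t$ runs over the $\nu$ nodes. By the Vandermonde determinant,
$$\text{modulo }\mathfrak m^{\nu+1},\text{ the block has the same span as }z,z^2,\dots,z^\nu.\tag{4.4}$$

The differential of (4.3) at $(0,0)$ sends $(c,E)$ to $c(y)+\frac12X^\top EX$. Modulo $\mathfrak m^{\nu+1}$, its image contains all linear forms. By (4.4) it also contains all $s^ps'^{\,q}$ with $p,q\ge1$ and $s,s'$ in the spanning set, including $s=s'$. So it maps onto $\mathcal P_\nu$.

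For the second claim, take $\mathcal S$ from Lemma 4.5. After scaling, write each $s\in\mathcal S$ as $\alpha\cdot y$ with $\sum_i\alpha_i=0$ and $|\alpha_i|<1/k$. The vectors $a=(1/k\pm\alpha_i)_i$ are positive probability vectors with $a\cdot y=\pm s$. Each satisfies
$$\sum_ia_i\varphi(y_i)=B(0,a\cdot y)+\sum_ia_iB(a\cdot y,y_i),$$
and $1+a\cdot y=k\,a\cdot w>0$. Averaging over these $2|\mathcal S|$ vectors gives a decomposition (4.1) with $K=2|\mathcal S|(k+1)$. ∎

**Corollary 4.7 (Three components).** *A type occurs for a three-component mixture if and only if it has width at most $2$ and $\mu<\infty$. The least dimension $d$ in which it occurs satisfies*
$$\tfrac1{20}\sqrt\mu\le d\le15\sqrt{\mu+1}.$$

*Proof.* Lemma 2.2 and Theorem 3.1 give necessity and $\mu\le400d^2$. Conversely, $\{y_1,y_2\}$ is $\nu$-spanning, so the basic decomposition gives a $\nu$-complete family with $d=3\nu$. By Proposition 4.4 and Lemma 2.2, it suffices to take $\nu=2\lfloor\sqrt{6(\mu+1)}\rfloor-1$. Finally, $6\sqrt6<15$. ∎

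**Corollary 4.8.** *For $d\ge k\ge2$, some $(d,k)$-mixture has a mode of corank $k-1$ with $\mu\ge(2\lfloor d/k\rfloor+1)^{k-1}$.*

*Proof.* Use the basic decomposition with $\nu=\lfloor d/k\rfloor$. Since the Gauss rule underestimates $t^{2\nu}$,
$$V(y;0,0)=\log k-\kappa\sum_iy_i^{2\nu+2}+O(\|y\|^{2\nu+3}),\qquad\kappa>0 .$$
So $0$ is a mode of $V$ with zero Hessian. The multiplicity $\mu$ is at least the product of the vanishing orders of the $k-1$ partial derivatives. ∎

### 4.3 A construction with few dimensions

For $m\ge2$ and integers $n,b\ge1$, use the notation of (2.2) to define
$$T_{n,b}(u;\theta)=\sum_{i=1}^{n^m}\gamma_i\,e_i(u_1^b,\dots,u_m^b)\exp\Bigl(\sum_{\alpha\in\{0,\dots,b-1\}^m}\theta_{i\alpha}u^\alpha\Bigr).$$
This is a sum of $n^m$ exponentials of polynomials of degree at most $mb$. For $b=1$, it is a homoscedastic $(m,n^m)$-mixture.

**Lemma 4.9.** *The family $T_{n,b}$ is $(nb-1)$-complete at $\theta=0$.*

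*Proof.* By (2.2), $T_{n,b}(u;0)=1+O(\|u\|^{2nb})$. The derivatives in $\theta$ are $\gamma_iu^\alpha e_i(u_1^b,\dots,u_m^b)$. Again by (2.2), they span $\mathcal O/(u_1^{nb},\dots,u_m^{nb})$, which maps onto $\mathcal O/\mathfrak m^{nb}$. ∎

### 4.4 Combining the constructions

To realize $T_{n,b}$ for $b>1$, we restrict Gaussian components of small weight to a nearly level, curved ridge of another mixture.

**Definition 4.10.** A *ridge of order $\nu$* of a mixture $\Phi_0$ is an immersion germ $X:(\mathbb R^m,0)\to\mathbb R^d$ with the following properties.

1. $\Phi_0(X(u))=1+O(\|u\|^{2\nu+2})$ and $\nabla\Phi_0(X(u))=O(\|u\|^{\nu+1})$.
2. $D^2\Phi_0(X(0))$ is negative definite on a complement $W$ of the image of $DX(0)$.
3. For each $|\alpha|\le\nu$, there is a polynomial $h_\alpha$ of degree at most $2$ with $h_\alpha\circ X\equiv u^\alpha\pmod{\mathfrak m^{\nu+1}}$.
4. Either some strictly concave quadratic polynomial $g$ has $g\circ X\in\mathfrak m^{\nu+1}$, or all covariances of $\Phi_0$ are the identity and all $h_\alpha$ are affine. In the second case we call the ridge *homoscedastic*.

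**Lemma 4.11.** *Let $m\ge2$ and $\nu\ge1$. There is a ridge of order $\nu$ with $m+1$ components in dimension $O_m(\nu^{m/2})$. There is a homoscedastic one with $(2\nu+2)^m$ components in dimension $m+(2\nu+2)^m$.*

*Proof.* See Appendix B.3. ∎

**Proposition 4.12.** *Suppose that a $(d,k_0)$-mixture has a ridge of order $\nu=mb$. Then for every $n\ge1$, an $(nb-1)$-complete family is realized by $(d,k_0+n^m)$-mixtures. These can be taken homoscedastic if the ridge is.*

*Proof.* Write $T_{n,b}=\sum_i\exp\bigl(\sum_{|\alpha|\le\nu}p_{i\alpha}(\theta)u^\alpha\bigr)$. For $0<\sigma\le1$ and $\|\theta\|\le1$, set
$$\Phi_{\theta,\sigma}=\Phi_0+\sigma^{4\nu+2}\sum_i\exp\Bigl(g_\sigma+\sum_{|\alpha|\le\nu}p_{i\alpha}(\theta)\sigma^{-2|\alpha|}h_\alpha\Bigr).$$
In the homoscedastic case take $g_\sigma(x)=-\frac12\|x-X(0)\|^2$. Otherwise take $g_\sigma=C\sigma^{-2\nu}g$. The remaining quadratic terms are uniformly $O(\sigma^{-2\nu})$, so a large fixed $C$ makes every exponent strictly concave. In both cases $\Phi_{\theta,\sigma}$ is a mixture of the required kind.

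Substitute $x=X(\sigma^2u)+\sigma^{2\nu+1}v$ with $v\in W$. These are local coordinates for each $\sigma>0$. Definition 4.10 and Taylor expansion give
$$\sigma^{-2|\alpha|}h_\alpha(x)=u^\alpha+O(\sigma),\qquad g_\sigma(x)=O(\sigma),\qquad\frac{\Phi_0(x)-1}{\sigma^{4\nu+2}}=Q(v)+O(\sigma),$$
where $Q(v)=\frac12D^2\Phi_0(X(0))[v,v]$. All three expressions are analytic in $(u,v,\sigma)$. Hence $F=\sigma^{-4\nu-2}(\Phi_{\theta,\sigma}(x)-1)$ extends analytically to $\sigma=0$, where it equals $Q(v)+T_{n,b}(u;\theta)$.

Since $Q$ is negative definite, we may maximize $F$ over $v$ near $0$. This gives a family $T_\sigma(u;\theta)$, analytic also in $\sigma$, with $T_0=T_{n,b}$. By Lemma 4.9 and the implicit function theorem, $T_\sigma$ is $(nb-1)$-complete for every small $\sigma>0$. By Theorem A.1(a), it is realized by the mixtures $\Phi_{\theta,\sigma}$. ∎

*Proof of Theorem 4.1.* Represent the type in $m$ variables and take $M$ from Proposition 4.4, so that $M^m=O_m(\mu)$. By that proposition, there is a constant $A=A_m\ge1$ such that the type occurs with each of the following sizes, for any positive integers $n,b$ with $nb\ge M$.

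| Case | Class | Dimension at most | Components at most | Family from |
|---|---|---|---|---|
| (i) | homoscedastic | $m$ | $M^m$ | Lemma 4.9 |
| (ii) | general | $AM^{m/2}$ | $m+1$ | Proposition 4.6 |
| (iii) | general | $Ab^{m/2}$ | $m+1+n^m$ | Lemma 4.11, Proposition 4.12 |
| (iv) | homoscedastic | $Ab^m$ | $Ab^m+n^m$ | Lemma 4.11, Proposition 4.12 |

Choose $C_m$ so that $C_m\mu\ge4^m(m+2)A^2M^m$ for all $\mu\ge1$.

For (a), case (i) applies if $d<A$, and case (ii) applies if $k=m+1$. Otherwise put $n=\lfloor(k-m-1)^{1/m}\rfloor$ and $b=\lfloor(d/A)^{2/m}\rfloor$. Then
$$(nb)^m\ge\frac{kd^2}{4^m(m+2)A^2}\ge M^m,$$
so case (iii) applies.

For (b), let $e=\min(d,k)$. Case (i) applies if $e<2A$. Otherwise put $n=\lfloor(k/2)^{1/m}\rfloor$ and $b=\lfloor(e/(2A))^{1/m}\rfloor$. Then $(nb)^m\ge ke/(4^{m+1}A)\ge M^m$, so case (iv) applies. ∎

**Corollary 4.13.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $k\ge3$, some $(d,k)$-mixture has a mode of flatness order at least $ckd^2$. Some homoscedastic $(d,k)$-mixture has a mode of flatness order at least $ck\min(d,k)$.*

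*Proof.* Apply Theorem 4.1 with $m=2$ to $-u^{2j}$, which has $\mu=2j-1$ and flatness order $2j$. Bounded values of $kd^2$ or $k\min(d,k)$ are covered by decreasing $c$, since every mode has order at least $2$. ∎

## 5 Optimality

### 5.1 A count of moduli

**Theorem 5.1.** *For each $m\ge2$ there is $c_m>0$ with the following property. For every large even $h$, there is a type of mode with corank $m$ and $\mu=(h-1)^m$ that occurs for a $(d,k)$-mixture only if $kd^2\ge c_m\mu$. It occurs homoscedastically only if $k\min(d,k)\ge c_m\mu$, and with diagonal covariances only if $kd\ge c_m\mu$.*

*Proof.* Let $\mathcal W$ be the span of the monomials on $\mathbb R^m$ of degrees $h,\dots,2h-1$. Let $\mathcal W^\circ$ be the nonempty open subset on which the part of degree $h$ is negative definite and has an isolated complex critical point. Each $P\in\mathcal W^\circ$ has a mode at $0$, of corank $m$ and Milnor number $(h-1)^m$.

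Consider an analytic family of functions $F_\theta$, with $\theta$ in an open subset of $\mathbb R^p$. Suppose that $F_{\theta_0}$ has at $0$ the type of some element of $\mathcal W^\circ$. Its Hessian is then negative definite on a coordinate subspace of codimension $m$. Maximize over those coordinates and subtract the value at $0$. This gives a germ $r(u;\theta)$ in $m$ variables, analytic for $\theta$ near $\theta_0$. Countably many such neighborhoods cover all the parameters $\theta_0$ in question.

If $F_\theta$ has at $0$ the type of $P\in\mathcal W^\circ$, Theorem A.1 gives $P=\chi\circ r(\cdot\,;\theta)\circ\psi$ for diffeomorphism germs $\chi$ and $\psi$. In particular $r(\cdot\,;\theta)\in\mathfrak m^h$. Modulo $\mathfrak m^{2h}$, we may therefore replace $\chi$ by its linear part and $\psi$ by its Taylor polynomial of degree $h$. So all such $P$ lie in countably many smooth images of manifolds of dimension at most $p+m\binom{h+m}m$. They form a null set in $\mathcal W$ unless
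$$p\ge\dim\mathcal W-m\binom{h+m}{m}=\frac{2^m-m-1}{m!}\,h^m+O_m(h^{m-1}).$$
The leading coefficient is positive because $m\ge2$.

Each class of mixtures is closed under translation, so the critical point may be placed at $0$. General mixtures have $p=k\binom{d+2}2$ parameters, and diagonal ones have $p=k(2d+1)$. For homoscedastic mixtures, the affine-rank reduction of Nguyen (2026, Section 3.4) splits off a Gaussian factor. It leaves identity covariance in dimension at most $\min(d,k-1)$, so $p\le2k\min(d,k)$. There are countably many such families, so almost every $P\in\mathcal W^\circ$ has all three asserted properties. ∎

The last assertion shows that the off-diagonal entries of $E$ in (4.3) are essential. For fixed $k\ge3$, they reduce the worst-case dimension from at least order $\mu$ to order $\sqrt\mu$.

### 5.2 A comparison of the bounds

The table collects the extreme values at modes. In the first three rows $k$ is fixed and $d\to\infty$. In the last row $d\ge k\to\infty$.

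| Class | Milnor number | Flatness order | Corank |
|---|---|---|---|
| $k=2$ | $2d+1$ | $2d+2$ | $1$ |
| $k=3$ | $\Theta(d^2)$ | $\Theta(d^2)$ | $2$ |
| $k\ge4$ | $\Theta(d^{k-1})$ | $\Omega(d^2)$ and $O(d^{k-1})$ | $k-1$ |
| homoscedastic | $\Omega(k^2)$ | $\Omega(k^2)$ | $\Theta(\sqrt k)$ |

For $k\ge4$, special types therefore occur with Milnor numbers far beyond the number of parameters.

## 6 Conclusion

For $k\ge3$, a singularity occurs in some $k$-component Gaussian mixture exactly when it has finite Milnor number and width at most $k-1$. For bounded width, it occurs once the number of parameters exceeds a constant multiple of its Milnor number. This holds for every admissible division of the parameters between components and dimensions, with or without a common covariance, and it is optimal in the worst case.

We have not determined the largest flatness order for $k\ge4$ or in the homoscedastic class. In particular, we do not know whether it can exceed the order of the number of parameters. We have also not optimized the dependence of $C_m$ on $m$.

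## Appendix A External results

**Theorem A.1 (Splitting lemma; see Arnold et al., 1985).** *(a) Suppose that $\nabla_vF=0$ and $D_v^2F$ is nonsingular at a point. Let $v(u)$ be the local solution of $\nabla_vF(u,v)=0$. After a change of $v$ depending on $u$, one has $F=F(u,v(u))+Q(v)$, where $Q$ is a quadratic form with the signature of $D^2_vF$.*

*(b) In suitable coordinates, every germ in $\mathfrak m^2$ equals $r(u)+Q(v)$, with $r\in\mathfrak m^3$ and $Q$ nondegenerate. The germ $r$ is unique up to a change of coordinates.*

By (a), composing with a diffeomorphism $\chi$ of the values replaces $r$ by $\chi\circ r$. Hence the type determines $r$ up to diffeomorphisms of the source and of the values.

**Theorem A.2 (Ax, 1971).** *If $s\ge1$ and $z_1,\dots,z_s\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_s,e^{z_1},\dots,e^{z_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

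**Theorem A.3 (Gabrielov, 1995).** *Let $\eta_1,\dots,\eta_q$ be a Pfaff chain of degree at most $\alpha$ on a domain in $\mathbb C^n$. That is, the $\eta_i$ are holomorphic, and each $\partial\eta_i/\partial x_j$ is a polynomial of degree at most $\alpha$ in $x,\eta_1,\dots,\eta_i$. Let $Q_1,\dots,Q_n$ be polynomials of degrees at most $p_1,\dots,p_n$. Then an isolated solution of $Q_1(x,\eta(x))=\dots=Q_n(x,\eta(x))=0$ has multiplicity at most*
$$2^{\binom q2}p_1\cdots p_n\Bigl(\sum_j(p_j-1)+\min(n,q)\alpha+1\Bigr)^q.$$

**Theorem A.4 (Borel, 1991, Theorem 10.4).** *A connected solvable complex linear algebraic group acting algebraically on a nonempty projective variety has a fixed point.*

**Theorem A.5 (Kerdock codes; MacWilliams and Sloane, 1977, Chapters 5 and 15).** *For $j\ge2$, there are $16^j$ vectors in $\{\pm1\}^{4^j}$ such that any five coordinates of a uniformly chosen one are independent and uniform.*

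## Appendix B Proofs and technical results

### B.1 Proof of Lemma 4.3

Choose $s\ge2a$ with $\mathfrak m^s\subseteq I$, and work in $R=\mathbb C[u]/\mathfrak m^s$. The automorphisms of $R$ tangent to the identity form a connected unipotent group $U$. As a variety, $U$ is the affine space $(\mathfrak m^2/\mathfrak m^s)^m$.

The ideals of a given codimension form a closed subvariety of a Grassmannian. By Theorem A.4, the closure of the $U$-orbit of the complexification of $I$ contains an ideal $I_0$ fixed by $U$.

Since $\dim R/I_0<\dim R/\mathfrak m^{a+1}$, the ideal $I_0$ contains a polynomial $h$ of vanishing order $j\le a$. Choose a vector $e$ with $\partial_e^jh(0)\ne0$. For every $q\in\mathfrak m^2$ and $t\in\mathbb C$, invariance gives
$$h(u+tq(u)e)=\sum_i\frac{t^i}{i!}\,q^i\,\partial_e^ih\in I_0 .$$
Every coefficient in $t$ therefore lies in $I_0$. As $\partial_e^jh$ is a unit, $q^j\in I_0$ for all $q\in\mathfrak m^2$. Polarization yields $\mathfrak m^{2j}\subseteq I_0$, so the polynomials of degree less than $2a$ span $R/I_0$.

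This spanning condition is Zariski open in the Grassmannian. It thus holds for $\psi^*I$ for all $\psi$ in a nonempty Zariski open subset of $U$. That subset contains a real point, which lifts to a polynomial diffeomorphism germ. ∎

### B.2 Proof of Lemma 4.5

Suppose that a linear functional $\lambda$ on the forms of degree $n\le\nu$ annihilates all the products of that degree. Then $P(s)=\lambda(s^n)$ is a form of degree $n$ on the dual space, and it vanishes on the span of any two elements of $\mathcal S$. The $n$th powers span all forms of degree $n$. So it suffices to choose $\mathcal S$ such that every such $P$ is zero.

Put $p=\lfloor m/2\rfloor$. In any $p$-dimensional subspace $E$ of the dual space, choose a product grid of $(\nu+1)^{p-1}$ points in an affine hyperplane of $E$ that misses $0$. No nonzero form on $E$ of degree at most $\nu$ vanishes on this grid.

Suppose that $\mathcal S$ contains the grids of $E$ and $E'$. Then each bihomogeneous part of $P(s+s')$ vanishes on the product of the two grids. Hence $P$ vanishes on $E+E'$.

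If $m$ is even, two complementary subspaces suffice. If $m=2p+1$, identify the dual space with the functionals on polynomials in one variable $\tau$ of degree at most $2p$. Let $E_t$ be spanned by the evaluations at $t$ of the derivatives of order less than $p$. For $t\ne t'$, the sum $E_t+E_{t'}$ is the hyperplane annihilating $(\tau-t)^p(\tau-t')^p$. Distinct pairs give distinct hyperplanes. Taking $O(\sqrt\nu)$ values of $t$ makes $P$ vanish on more than $\nu$ hyperplanes, so $P=0$.

In both cases $|\mathcal S|=O_m(\nu^{(m-2)/2})$. ∎

### B.3 Proof of Lemma 4.11

*General case.* Take the mixture of Proposition 4.6 at $(c,E)=(0,0)$, divide it by $k$, and call the result $\Phi_0$. Let $X(y)$ be its ridgeline map.

Since $\nabla V=O(\|y\|^{2\nu+1})$, equation (2.1) gives $\pi(X(y))=w+O(\|y\|^{2\nu+1})$. In particular, $X$ is an immersion. Because $\pi(X)$ maximizes $G(X,\cdot)$ and $X$ maximizes $G(\cdot,w)$,
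$$\log(k\Phi_0(X))=V+O(\|y\|^{4\nu+2}),$$
$$\nabla\log\Phi_0(X)=\sum_i(\pi_i(X)-w_i)\nabla q_i(X)=O(\|y\|^{2\nu+1}).$$
This proves property 1.

By Lemma 2.2, the Hessian of $\Phi_0$ at $X(0)$ is negative semidefinite of corank $m$. By property 1, its kernel is the image of $DX(0)$. This proves property 2.

Property 3 follows from (4.4) and the spanning property of $\mathcal S$. Also by (4.4), each $X_j^2$ is congruent modulo $\mathfrak m^{\nu+1}$ to a linear combination of the coordinates in its block. So property 4 holds with $g(x)=-\|x\|^2+\lambda\cdot x$ for a suitable vector $\lambda$.

*Homoscedastic case.* Use (2.2) with $n=2\nu+2$. On $\mathbb R^m\times\mathbb R^{n^m}$, consider
$$\Phi_{c,t}(u,z)=e^{-\|z\|^2/2}\sum_ic_ie_i(u)e^{tz_i},$$
which is a mixture with identity covariances. For $(c,t)$ near $(\gamma,0)$, it has a nondegenerate local maximum in $z$ at a point $Z(u)$ near $0$. This point satisfies $Z=t\,\pi(u,Z)$.

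At $t=0$, the maximum value is $\sum_ic_ie_i(u)$. By (2.2), its class modulo $\mathfrak m^{2\nu+2}$ equals $1$ at $c=\gamma$, and is a surjective linear function of $c$. The implicit function theorem gives positive weights $c(t)$ with $c(0)=\gamma$ and
$$\Phi_{c(t),t}(u,Z(u))=1+O(\|u\|^{2\nu+2}).$$

Put $X(u)=(u,Z(u))$, and let $W$ be the $z$-space. Along $X$, the $z$-gradient vanishes and the $u$-gradient is $O(\|u\|^{2\nu+1})$. So properties 1 and 2 hold.

As $t\to0$, the Taylor coefficients of $Z_i/t$ converge to those of $\gamma_ie_i/\sum_j\gamma_je_j$. By (2.2), these limits span $\mathcal O/\mathfrak m^{\nu+1}$. Hence so do the coordinates $Z_i$ for small $t\ne0$, and properties 3 and 4 hold with affine $h_\alpha$. ∎
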